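# Optimum Linear Transmit-Receive Processing for MIMO Channels with QoS Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns linear transmission of several substreams over a point-to-point multi-input multi-output (MIMO) channel known at both ends. Each substream has a Quality of Service (QoS) requirement, given as a mean-square error (MSE) target in (0,1). Palomar, Lagunas, and Cioffi showed that minimizing the transmitted power under these requirements reduces to a convex problem with scalar variables, and they determined the optimal precoder and the exact feasibility condition. We give a short, self-contained proof of their theorem, for any number of substreams and any channel rank. One singular value decomposition turns a feasible precoder into a feasible power allocation, and a sequence of plane rotations turns any feasible allocation back into a precoder. No result of majorization theory is assumed. The auxiliary matrix problem, the passage from weak to ordinary majorization, and the ordering argument of the original proof are not needed.

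## 1 Introduction

When a MIMO channel is known at both ends of the link, the linear precoder and equalizer can be designed together. One may fix the transmitted power and optimize a global measure of quality [1, 2]. Alternatively, one may fix the quality of each substream and minimize the power. The second problem is nonconvex and has a matrix variable. It was solved in [3, Theorem 2]: the data symbols are rotated and sent over the strongest channel eigenmodes, with powers given by a scalar convex problem.

The proof in [3, Appendix C] imports four results:

- Schur's theorem that the eigenvalues of a Hermitian matrix majorize its diagonal [4, 9.B.1];
- Horn's converse [5], [4, 9.B.2];
- a lemma converting weak majorization into majorization [4, 5.A.9.a];
- a lemma from [2] on the cheapest precoder with a given diagonal MSE matrix.

The first three lead to an auxiliary matrix problem, and the fourth makes it scalar. The scalar problem then carries ordering constraints, which a further argument removes.

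Majorization is also the basis of the later accounts of transceiver design in [6, 7] and of the extensions to relay channels surveyed in [8]. Lagrange multipliers are the usual alternative. However, already for a weighted sum of MSEs, the first-order conditions do not determine how substreams are paired with eigenmodes [9]. We are not aware of a published proof of the theorem that is essentially simpler than the original.

This paper compares the matrix problem with the scalar problem directly. The simplification comes from three observations.

1. In the singular value decomposition (SVD) of the precoded channel, the left singular vectors affect only the power and the right ones affect only the MSEs. One scalar inequality, applied once on each side, does the work of both Schur's theorem and the lemma from [2].
2. The rotation only has to bring the MSEs *below* their targets, and the eigenvalues it starts from need not be sorted. In this form the induction needs only one subtraction to preserve its hypothesis. It also applies to every feasible power allocation, so the conversion lemma and the ordering argument disappear.
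3. Any slack in the QoS constraints can be traded for power by rescaling the columns of the precoder. Equality at the optimum is therefore automatic.

The two lemmas we use are versions of classical results. They are credited and proved in Section 3. Beyond them, we assume only the spectral theorem, the SVD, compactness, and the fact that inversion reverses the order of positive definite matrices.

Section 2 recalls the signal model and Section 3 gives the lemmas. Section 4 states the theorem, and Section 5 specializes it to equal requirements. Section 6 concludes. The complete proof of the theorem consists of Section 3 and Appendix A.

As for notation, $(\cdot)^T$ and $(\cdot)^H$ are the transpose and the conjugate transpose, and $\|X\|^2=\operatorname{Tr}(XX^H)$. For Hermitian matrices, $X\ge Y$ means that $X-Y$ is positive semidefinite. The diagonal matrix with diagonal $x$ is $\operatorname{diag}(x)$. The words "increasing" and "decreasing" allow ties.

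## 2 Signal Model

A vector $x$ of $L$ uncorrelated, zero-mean, unit-energy symbols is precoded by $B\in\mathbb C^{n_T\times L}$ and received as $y=HBx+n$. The noise has zero mean, is independent of $x$, and has positive definite covariance $R_n$. The transmitted power is $\|B\|^2$. The Wiener receiver minimizes the MSEs of all substreams at once [3, Section 4], and these MSEs are the diagonal elements of

$$E(B)=(I+B^HR_HB)^{-1},\qquad R_H=H^HR_n^{-1}H .$$

Number the substreams so that their targets satisfy $0<\rho_1\le\dots\le\rho_L<1$. The design problem is

$$\min_B\ \|B\|^2\qquad\text{s.t.}\quad [E(B)]_{ii}\le\rho_i,\quad 1\le i\le L. \tag{1}$$

Let $r=\operatorname{rank}R_H=\operatorname{rank}H$. Write $R_H=U\Lambda U^H$, where $U\in\mathbb C^{n_T\times r}$ has orthonormal columns and $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_r>0$. Put $\check L=\min(L,r)$ and $L_0=L-\check L$, and let $U_1$ consist of the first $\check L$ columns of $U$.

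## 3 Two Elementary Lemmas

The first lemma is a classical trace inequality of von Neumann type (see [10] and [4, Section 9.H]). We prove it with the dual variables of the transportation problem, a standard device for costs of the kind studied in [11].

**Lemma 1** *Let $a_1\le\dots\le a_n$ and $b_1\ge\dots\ge b_n$ be real, and let $V$ be an $n\times n$ unitary matrix. Then*

$$\sum_{i,j}|V_{ij}|^2a_ib_j\ \ge\ \sum_j a_jb_j .$$

**Proof.** Put $f_i=\sum_{l<i}(a_{l+1}-a_l)b_l$. For fixed $j$, the sequence $i\mapsto a_ib_j-f_i$ has increments $(a_{i+1}-a_i)(b_j-b_i)$. These are nonpositive for $i<j$ and nonnegative for $i\ge j$, so

$$a_ib_j-f_i\ \ge\ a_jb_j-f_j . \tag{2}$$

Multiply by $|V_{ij}|^2$ and sum. The terms in $f$ cancel, because the rows and columns of $V$ have unit norm. ∎

The second lemma adapts the proof of Horn's theorem by Chan and Li [12] (see [13] for an exposition and [14] for related algorithms). Fixing one diagonal element with each rotation is their idea. We drop the sorting of the eigenvalues and the equality of the totals.

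**Lemma 2** *Let $\rho_1\le\dots\le\rho_n$, and let $e_1,\dots,e_n$ be real numbers, in any order, such that*

$$\sum_{i=1}^k e_i\le\sum_{i=1}^k\rho_i,\qquad 1\le k\le n. \tag{3}$$

*Then some product $Q$ of at most $n-1$ real plane rotations satisfies $[Q^T\operatorname{diag}(e)Q]_{ii}\le\rho_i$ for all $i$.*

**Proof.** We use induction on $n$. If no $e_j$ exceeds $\rho_1$, as is the case for $n=1$, take $Q=I$.

Otherwise let $j$ be the first index with $e_j>\rho_1$. Since $e_1\le\rho_1<e_j$, there is an angle $\theta$ with $e_1\cos^2\theta+e_j\sin^2\theta=\rho_1$. Rotating coordinates $1$ and $j$ by $\theta$ makes the $(1,1)$ element equal to $\rho_1$. The block on coordinates $2,\dots,n$ stays diagonal, and its only change is that $e_j$ becomes $e_1+e_j-\rho_1$.

This block satisfies the hypothesis for the targets $\rho_2,\dots,\rho_n$. For sums ending at $k<j$, use $e_i\le\rho_1\le\rho_i$. For sums ending at $k\ge j$, subtract $\rho_1$ from both sides of (3). By induction, at most $n-2$ rotations of coordinates $2,\dots,n$ meet the remaining targets, and they leave the $(1,1)$ element unchanged. ∎

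## 4 Optimum Precoder for Different MSE QoS Constraints

The scalar convex problem associated with (1) is

$$\begin{aligned}
\min_{z_1,\dots,z_{\check L}\ge0}\quad&\sum_{i=1}^{\check L}z_i\\
\text{s.t.}\quad&\sum_{i=1}^{k}\frac1{1+\lambda_iz_i}\le\sum_{i=1}^k\rho_i,\qquad 1\le k\le\check L,\\
&\sum_{i=1}^{\check L}\frac1{1+\lambda_iz_i}\le\sum_{i=1}^L\rho_i-L_0 .
\end{aligned}\tag{4}$$

A power allocation $z$ and an $L\times L$ unitary matrix $Q$ define the precoder

$$B=U_1\Sigma Q,\qquad \Sigma=\big[\operatorname{diag}(\sqrt{z_1},\dots,\sqrt{z_{\check L}})\ \ \ 0\big]\in\mathbb R^{\check L\times L}. \tag{5}$$

**Theorem 1** ([3, Theorem 2]) *Let $R_H$ be positive semidefinite and let $0<\rho_1\le\dots\le\rho_L<1$. Each of the problems (1) and (4) is feasible if and only if $\sum_{i=1}^L\rho_i>L_0$. In particular, both are feasible when $L\le\operatorname{rank}H$. In the feasible case:*

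*(a) Both minima are attained, and they are equal.*

*(b) Every optimal solution of (1) meets all the QoS constraints with equality.*

*(c) If $z$ solves (4), there is a unitary $Q$ for which the precoder (5) has $[E(B)]_{ii}=\rho_i$ for all $i$, and every such $Q$ gives an optimal solution of (1). One can take $Q$ to be a product of at most $L-1$ real plane rotations.*

**Proof.** Given in Appendix A.

In [3], the targets are listed in decreasing order and the eigenvalues in increasing order. Reversing both lists turns problems (21) and (22) of that paper, and its precoder, into (1), (4), and (5). The assumption $0<\rho_i<1$ is also made there [3, Section 4].

The next proposition adds that the theorem misses no optimal precoder. It plays no part in the proof of Theorem 1.

**Proposition 1** *In the feasible case of Theorem 1, problem (4) has a unique solution $z$. Every optimal solution of (1) has the form (5) for this $z$, some unitary $Q$, and some choice $U_1$ of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_{\check L}$.*

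**Proof.** Given in Appendix B.

We proved Lemma 2 rather than quoting Horn's theorem because Theorem 1 contains that theorem. To see this, let $\alpha$ and $\rho$ be increasing vectors with $\sum_{i\le k}\alpha_i\le\sum_{i\le k}\rho_i$ for all $k$, with equality for $k=L$. After a common increasing affine map, their entries lie in $(0,1)$. Take $R_H=\operatorname{diag}(\alpha_1^{-2},\dots,\alpha_L^{-2})$. For any feasible $z$, with $e_i=1/(1+\lambda_iz_i)$,

$$\sum_i z_i=\sum_i\Big(\frac{\alpha_i^2}{e_i}-\alpha_i^2\Big)\ge\sum_i(2\alpha_i-e_i-\alpha_i^2)\ge\sum_i(\alpha_i-\alpha_i^2).$$

The feasible choice $e=\alpha$ attains this bound. Part (c) then produces a real symmetric matrix with eigenvalues $\alpha$ and diagonal $\rho$, which is Horn's theorem.

## 5 Optimum Precoder for Equal MSE QoS Constraints

When all targets coincide, the same argument gives [3, Theorem 1], in which only one MSE constraint remains.

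**Corollary 1** *Let $\rho_i=\rho\in(0,1)$ for all $i$. Problem (1) is feasible if and only if $\rho>L_0/L$. In that case, let $z$ minimize $\sum_i z_i$ subject only to $z\ge0$ and the last constraint of (4). Then (5) is optimal, with all MSEs equal to $\rho$, for every unitary $Q$ that makes the diagonal of $E(B)$ constant. The unitary discrete Fourier transform (DFT) matrix is one such $Q$.*

**Proof.** Given in Appendix C.

## 6 Conclusions

We have proved from first principles that minimum-power linear precoding, with a known channel and individual MSE targets in $(0,1)$, reduces to a scalar convex problem. One inequality applied on both sides of an SVD gives the lower bound on the power, and one induction with plane rotations attains it. The case of more substreams than eigenmodes needs no separate treatment. Solving the scalar problem numerically is a different question, answered by the multi-level water-filling algorithm of [3].

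## Appendices

### A Proof of Theorem 1

If $r=0$, then $E(B)=I$ and $L_0=L>\sum_i\rho_i$, so both problems are infeasible, as claimed. Assume $r\ge1$. For $z\ge0$, define $e\in\mathbb R^L$ by

$$e_i=\frac1{1+\lambda_iz_i}\quad(i\le\check L),\qquad e_i=1\quad(i>\check L). \tag{6}$$

The constraints of (4) are the inequalities (3) for $k\le\check L$ and for $k=L$. The one for $k=L$ implies those for $\check L<k<L$, because $e_i=1>\rho_i$ when $i>\check L$. Hence $z$ is feasible exactly when (3) holds with $n=L$.

**From a precoder to an allocation.** Let $B$ be feasible for (1), and take an SVD

$$C:=\Lambda^{1/2}U^HB=XSY^H .$$

Here $X$ and $Y$ are unitary, and $S$ is $r\times L$ with diagonal $s_1\ge\dots\ge s_{\check L}\ge0$. Put $s_j=0$ for $j>\check L$, and choose $z_i=s_i^2/\lambda_i$ for $i\le\check L$.

Then $e_i=1/(1+s_i^2)$ is increasing in $i$. Since $C^HC=B^HR_HB$, we have $E(B)=Y\operatorname{diag}(e)Y^H$. Apply Lemma 1 with $V=Y^H$, $a=e$, and $b$ consisting of $k$ ones followed by zeros:

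$$\sum_{j\le k}e_j\le\sum_{j\le k}[E(B)]_{jj}\le\sum_{j\le k}\rho_j,\qquad 1\le k\le L .$$

Apply it again with $V=X$, $a_i=1/\lambda_i$, and $b_j=s_j^2$:

$$\|B\|^2\ge\|U^HB\|^2=\|\Lambda^{-1/2}XS\|^2=\sum_{i,j=1}^r|X_{ij}|^2\frac{s_j^2}{\lambda_i}\ge\sum_{j=1}^{\check L}z_j . \tag{7}$$

Thus $z$ is feasible for (4) and uses no more power than $B$.

**From an allocation to a precoder.** Let $z$ be feasible for (4). For every unitary $Q$, the precoder (5) satisfies

$$\|B\|^2=\sum_iz_i,\qquad E(B)=Q^H\operatorname{diag}(e)\,Q . \tag{8}$$

The matrix $Q$ of Lemma 2 therefore makes $B$ feasible for (1), with the same power as $z$.

**Feasibility and (a).** By the two constructions, (1) and (4) are feasible together and have the same infimum. The left sides of the constraints in (4) are positive and tend to zero as all $z_i\to\infty$. So (4) is feasible exactly when all its right sides are positive, that is, when $\sum_i\rho_i>L_0$. Its minimum is then attained, because the feasible points with $\sum_i z_i\le c$ form a compact set. The second construction turns any minimizer into an optimal precoder.

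**Parts (b) and (c).** Let $B$ be optimal. Put $G=B^HR_HB$ and $D=\operatorname{diag}(d)$, where $d_i=([E(B)]_{ii}/\rho_i)^{1/2}\in(0,1]$. Since $I\ge D^2$, we have $I+DGD\ge D(I+G)D$. Inverting gives

$$E(BD)\le D^{-1}E(B)D^{-1}.$$

The right side has diagonal $\rho_1,\dots,\rho_L$, so $BD$ is feasible. No column of $B$ is zero, since a zero $i$th column would give $[E(B)]_{ii}=1>\rho_i$. Hence $\|BD\|<\|B\|$ unless $D=I$, and optimality forces $D=I$. This proves (b).

Applying (b) to the optimal precoder built above gives the matrix $Q$ required in (c). By (8), any other unitary $Q$ that meets the targets uses the same power, so it too gives an optimal precoder. ∎

### B Proof of Proposition 1

In the variables $e_1,\dots,e_{\check L}\in(0,1]$, problem (4) has linear constraints and the strictly convex objective $\sum_i(1/e_i-1)/\lambda_i$. Its solution is therefore unique.

Let $B$ be optimal, and keep the notation of Appendix A. The allocation obtained from $B$ is the optimal one, and both inequalities in (7) are equalities. The first equality gives $B=UU^HB=U\Lambda^{-1/2}C$. The second says that (2), with $a_i=1/\lambda_i$ and $b_j=s_j^2$, is an equality whenever $X_{ij}\ne0$. Writing $g_j$ for the right side of (2), we get

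$$\Lambda^{-1}XSS^T=\operatorname{diag}(f)X+X\operatorname{diag}(g).$$

Multiplying on the right by $X^H$ shows that $\Lambda^{-1}CC^H$ is Hermitian. So $CC^H$ commutes with $\Lambda$ and is block diagonal, with one block for each distinct $\lambda_i$.

A change of orthonormal basis within the eigenspaces of $R_H$ replaces $U$ by $UW$ and $C$ by $W^HC$, where $W$ is unitary with the same block structure. We can thus arrange that $CC^H=\operatorname{diag}(\gamma)$, with $\gamma$ decreasing within each block. The $\gamma_i$ are a permutation of $s_1^2,\dots,s_r^2$, and

$$\sum_i\gamma_i/\lambda_i=\|B\|^2=\sum_i s_i^2/\lambda_i .$$

Suppose that $\gamma_i<\gamma_j$ for some $i<j$. Then $\lambda_i>\lambda_j$, and exchanging $\gamma_i$ with $\gamma_j$ strictly lowers the left side. This contradicts Lemma 1 for a permutation matrix $V$. Hence $\gamma_i=s_i^2$ for all $i$.

The rows of $C$ are therefore orthogonal, with norms $s_i$. Normalize the nonzero rows and complete them to an $L\times L$ unitary matrix $Q$. Then $C=SQ$, and $B=U\Lambda^{-1/2}SQ=U_1\Sigma Q$. ∎

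### C Proof of Corollary 1

The feasibility condition is that of Theorem 1. Since $z$ solves a relaxation of (4), its power is at most the minimum of (1). The constraint that was kept reads $\sum_{i=1}^Le_i\le L\rho$.

If $Q$ makes the diagonal of $E(B)$ constant, then by (8) this constant is $\frac1L\sum_ie_i\le\rho$. So $B$ is feasible and hence optimal, and Theorem 1(b) shows that the constant is $\rho$. Finally, as noted in [3], the DFT matrix makes the diagonal constant because all its entries have modulus $L^{-1/2}$. ∎
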